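\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\rank}{\operatorname{\sf rank}}
\newcommand{\parity}{\operatorname{\sf parity}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Nearly Tight Lower Bound for\\ Online Wavelet Tree Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wavelet tree on $n$ symbols from an alphabet of size $\sigma$ can be built in $O(n\lceil\log\sigma/\sqrt{\log n}\rceil)$ work, sequentially or in parallel. We prove that the square root is unavoidable when the tree is built online. Let words have $\Theta(\log n)$ bits and let $2^{\sqrt{\log n}}\le\sigma\le n$. Any data structure that receives the sequence from left to right, and can report the current length of a node's bitstring in polylogarithmic time, needs
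\[
\Omega\!\left(\frac{n\log\sigma}{\sqrt{\log n}\,\log\log n}\right)
\]
work. The bound is unconditional. It holds in the cell-probe model, with randomization and amortization, even if the symbols arrive in batches of up to $\sqrt\sigma$. It is tight up to a factor of $O(\log\log n)$ on the word RAM and $O(\sqrt{\log\log n})$ in the cell-probe model. It also implies that dynamic ranking and prefix parity with polylogarithmic query time need $\Omega(\sqrt{\log n}/\log\log n)$ time per update, so the exponent $1/2$ in the update time of Chan and P\u{a}tra\c{s}cu is optimal. The bound does not apply to offline construction.
\end{abstract}

\section{Introduction}
The \emph{wavelet tree} of Grossi et al.~\cite{GGV} stores a sequence of $n$ symbols from an alphabet of size $\sigma$ as $\log\sigma$ levels of bitstrings. Besides answering access, rank, and select queries, it counts the symbols that lie in a given range of positions and a given range of values. This has made it a standard component of text indexes and geometric data structures~\cite{Nav}.

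Building the tree one level at a time takes $O(n\log\sigma)$ work.\footnote{All logarithms are binary.} Munro et al.~\cite{MNV} and Babenko et al.~\cite{BGKS} lowered this to $O(n\lceil\log\sigma/\sqrt{\log n}\rceil)$ by packing short pieces of many symbols into a word, as Chan and P\u{a}tra\c{s}cu~\cite{CP} had done for counting inversions. Shun~\cite{Shun} reached the same work in parallel with sub-linear depth, also for multiary trees and wavelet matrices. The bitstrings fill only $O(n\log\sigma/\log n)$ words, so these algorithms spend $\Omega(\sqrt{\log n})$ operations per word of output. The same overhead occurs for the Burrows--Wheeler transform, LZ77 factorization, and range counting. Kempa and Kociumaka~\cite{KK25} ask whether it reflects a real barrier, and connect these problems by reductions. An answer should allow arbitrary encodings of the data. The network coding conjecture, which served as evidence that encoding does not help to move data, has been refuted~\cite{ZLL}, and encoding does speed up external-memory sorting~\cite{LLL}.

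This paper shows that the barrier is real for \emph{online} construction, where the sequence grows at its right end and has to be searchable while it grows (see, e.g.,~\cite{GO,FS17}). The packing technique achieves its usual work bound in this setting. We prove that for $\Theta(\log n)$-bit words, $2^{\sqrt{\log n}}\le\sigma\le n$, and polylogarithmic query time, every data structure needs $\Omega(n\log\sigma/(\sqrt{\log n}\log\log n))$ memory accesses. The structure may use any representation and need only report whether the bitstring of a given node has odd length. The symbols may arrive in batches of any size $B\le\sqrt\sigma$ that is a power of two, so the bound also covers the work of algorithms that process each batch in parallel. Theorem~\ref{thm:main} gives the general statement, which includes other word sizes and smaller alphabets.

The result also settles the exponent of the update time for some basic dynamic problems. In \emph{prefix parity} we flip bits of an array and ask for the parity of a prefix. In \emph{dynamic ranking} we insert integers into a set and ask how many lie below a given value. Fredman and Saks~\cite{FS} proved that queries take $\Omega(\log n/\log\log n)$ time if updates take polylogarithmic time. Their trade-off does not constrain updates once queries may take $O(\log n)$ time. P\u{a}tra\c{s}cu and Demaine~\cite{PD} proved tight update bounds for partial sums, but need each update to carry a weight of $\Omega(\log n)$ bits. Unweighted updates really are cheaper: Chan and P\u{a}tra\c{s}cu~\cite{CP} support ranking with $O(\log^{1/2+\epsilon}n)$ amortized update time and optimal query time. We know of no earlier super-constant lower bound on the unweighted update time that holds for every polylogarithmic query time. We prove $\Omega(\sqrt{\log n}/\log\log n)$. Table~\ref{tab} lists the bounds.

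\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Problem & Model & Source & Work\\
\midrule
Wavelet tree, offline & RAM, parallel & \cite{BGKS,MNV,Shun} & $O(\frac{n\log\sigma}{\sqrt{\log n}})$\\
\midrule
Wavelet tree, online & RAM & Section~\ref{sec:review}, after \cite{CP} & $O(\frac{n\log\sigma}{\sqrt{\log n}})$\\
 & cell probe & Section~\ref{sec:review}, after \cite{CP} & $O(\frac{n\log\sigma}{\sqrt{\log n\log\log n}})$\\
 & cell probe & \textbf{This paper} & $\Omega(\frac{n\log\sigma}{\sqrt{\log n}\,\log\log n})$\\
\midrule
Ranking, per update & RAM & \cite{CP} & $O(\log^{1/2+\epsilon}n)$\\
 & cell probe & \textbf{This paper} & $\Omega(\frac{\sqrt{\log n}}{\log\log n})$\\
\bottomrule
\end{tabular}
\caption{Bounds for $\Theta(\log n)$-bit words, polylogarithmic query time, and $2^{\sqrt{\log n\log\log n}}\le\sigma\le n$.}
\label{tab}
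\end{table}

The proof uses sequences with hidden bursts. During some interval of time, the symbols that reach a certain node of the tree all agree on their next few bits, and a query then asks about the first bit after this agreement. A symbol does not reveal whether it is part of a burst, or how far the agreement extends. The data structure can pass on about $\sqrt{\log n}$ candidate bits of every symbol, or it can treat the symbols in bursts individually. We show that nothing much cheaper is possible, and that the price has to be paid at each of $\Omega(\log\sigma/\log\log n)$ time scales.

We charge memory accesses to time scales by the information transfer method of~\cite{PD}. Communication games between intervals of time appear in~\cite{PT}, and limits on buffered updates in~\cite{IP}. Our union bound over sets of cells plays the role of cell sampling~\cite{PTW}, and we handle advice by the multi-instance method of~\cite{IK,ACDW}. The new ingredients are the hard distribution and its reduction to a sparse guessing game.

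\section{Preliminaries}\label{sec:prelims}
We take $\sigma=2^b\le n$ and identify symbols with $b$-bit strings, most significant bit first. The wavelet tree has a node for each bit string $q$ with $|q|<b$. Its bitstring lists, for the symbols that begin with $q$ and in sequence order, the bit that follows $q$. The query $\parity(q)$ returns the length of this bitstring modulo $2$. The \emph{generalized rank} query $\rank_{\le c}(i)$ of~\cite{BGKS,Shun} counts the symbols that are at most $c$ among the first $i$ positions. The symbols that begin with $q$ form an interval of the alphabet, so two such queries determine $\parity(q)$.

We work in the \emph{cell-probe model}~\cite{Yao}. Memory consists of cells with $w$-bit contents and $w$-bit addresses, where $w\ge\log n$. A \emph{probe} reads one cell and may overwrite it. An operation is either a query or an \emph{append}, which adds a batch of $B$ symbols to the sequence (the last batch may be shorter). Each operation is given its argument and its index in the list of operations, and then makes probes according to a finite decision tree. Computation is free, and only the memory persists between operations. The memory accesses of a parallel algorithm can be serialized, so a lower bound on probes is also a lower bound on work.

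A randomized structure has free access to a random string shared by all operations. It has \emph{error} $\delta$ if, in every fixed list of operations, each query is answered wrongly with probability at most $\delta$. It has \emph{construction cost} $W$ and \emph{query time} $t_q$ if every list with $n$ symbols and $z$ queries takes at most $W+zt_q$ expected probes. This definition permits any amortization.

\section{Review of the Packing Algorithm in Online Form}\label{sec:review}
We recall the upper bound, in order to compare it with the lower bound in the same setting. The method is that of~\cite{CP,BGKS,MNV}. In this section $w=\Theta(\log n)$, and $n$ is known in advance.

Cut the tree into strips of $\tau=\lceil\sqrt{\log n}\rceil$ levels. The \emph{fragment} of a symbol for a strip consists of the at most $\tau$ bits that the strip examines. Each node keeps a packed bitstring, which grows by doubling and has a running count of ones for each word. It also keeps a packed queue of fewer than $\beta=\max\{1,\lfloor\log n/(4\tau)\rfloor\}$ fragments. To append a symbol, we put each of its fragments into the queue of the node where its path enters that strip. When a queue reaches $\beta$ fragments we \emph{flush} the oldest $\beta$. One lookup in a table of $o(n)$ entries gives the $\beta$ bits for the node and the two lists for its children. The lists are added to the children's queues unless the strip ends at this node. Each flush produces $\beta$ of the $nb$ bits of the tree, so the total work is $O(n\lceil b/\tau\rceil+nb/\beta)=O(n\lceil\log\sigma/\sqrt{\log n}\rceil)$.

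The true bitstring of a node is its stored bitstring followed by the bits of the fragments that are still on their way through it. These wait in its own queue, then in its parent's, and so on up to the top of the strip. Those queues hold $O(\log n)$ fragments. Hence length, access, rank, and select on the bitstring of any node take $O(\log n)$ time.

If only probes are counted, we can flush $h=\lceil\log w\rceil$ levels at once. Let $\tau=\Theta(\sqrt{w\log w})$ be a multiple of $h$, keep queues only on every $h$'th level, and set $\beta=w^2$. A flush extends $O(w)$ bitstrings and queues by $O(w^2\tau)$ bits in total, which takes $O(w\tau)$ probes. A fragment takes part in at most $\tau/h$ flushes and so costs $O(\tau^2/(wh))=O(1)$ probes. The construction cost becomes $O(n\lceil\log\sigma/\sqrt{\log n\log\log n}\rceil)$, and the query time remains polylogarithmic.

\section{The Lower Bound}\label{sec:lb}
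This section describes the hard distribution, bounds the number of cells that each interval of time must exchange with its surroundings, and sums these bounds. We then turn to related problems.

The distribution will have at most $n/t$ queries, for a parameter $t$. We assume that $B$ is a power of two and that, for a sufficiently large constant $C$,
\begin{equation}\label{eq:assume}
w\ge\log n,\qquad 1\le t\le2^{\sqrt w},\qquad (2wt)^C\le\sigma\le n,\qquad B\le\sqrt\sigma .
\end{equation}
In particular $w\ge b\ge C$, so we may take $w$ and $b$ to be large. We may also assume that the structure has error $10^{-5}$ instead of $1/3$. Taking the majority of a constant number of independent copies achieves this, at the price of a constant factor in probes and $O(1)$ extra address bits.

\subsection{The hard distribution}
Let $K$ be the least power of two with $K\ge w^3t$, and set
\[
d=2\log K,\qquad k=\Big\lfloor\frac{b}{8d}\Big\rfloor,\qquad
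s=\max\Big\{1,\Big\lfloor\frac{\min\{\sqrt w,\,b/8\}}{d}\Big\rfloor\Big\},
\]
\[
\lambda=sd,\qquad \rho=10^{-5}/s .
\]
By~\eqref{eq:assume} we have $d=\Theta(\log(wt))$, $d=O(\sqrt w)$, and $k\ge1$. Therefore $\lambda\le b/8$ and $\lambda=\Theta(\min\{\sqrt w,b\})$. For $0\le j\le k$ let
\[
a_j=\lceil b/2\rceil+jd,\qquad N_j=K\,2^{a_j}.
\]
Then $a_k+\lambda<b$, $N_k\le n$, and $B$ divides $N_0$. Let $n'\ge n/2$ be the largest multiple of $N_k$ that is at most $n$. We describe the first $n'$ symbols, and the remaining ones are zero.

\myparagraph{Blocks and patches} Divide the $n'$ positions into consecutive \emph{blocks of scale $j$}, each of length $N_j$. A block of scale $j\ge1$ has $2^d=K^2$ children of scale $j-1$. It also has a \emph{table} with one entry for each $g\in\{0,1\}^{a_j}$. With probability $1-\rho$ the entry is blank. With probability $\rho$ it is a \emph{patch}, which is a uniformly random bit string whose length is uniform in $\{0,\ldots,\lambda-1\}$. A patch of length $0$ is different from a blank. All entries of all tables are independent.

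\myparagraph{Symbols} Each position $i$ has an independent uniform \emph{seed} $y_i^0\in\{0,1\}^b$. For $j=1,\ldots,k$ we look up the first $a_j$ bits of $y_i^{j-1}$ in the table of the scale-$j$ block containing $i$. If the entry is blank, then $y_i^j=y_i^{j-1}$. If it is a patch $\pi$, then $y_i^j$ is $y_i^{j-1}$ with bits $a_j+1,\ldots,a_j+|\pi|$ overwritten by $\pi$, and we say that $i$ is \emph{patched at scale $j$}. The symbol at position $i$ is $y_i^k$.

The table used in step $j$ is independent of the earlier steps. It follows that each $y_i^j$ is uniformly distributed, and that a given position is patched at the different scales independently, each time with probability $\rho$. Note also that the first $a_j$ bits of a symbol are final after step $j-1$.

\myparagraph{Queries} After the last symbol of a block of scale $j\ge1$, we ask $\parity(g\pi1)$ for each entry $g$ of its table that holds a patch $\pi$. When several blocks end together, those of smaller scale ask first. The \emph{operations of a block} are its appends, the queries of its descendants, and its own queries. They are consecutive in time. The total number of queries is at most $kn/K\le n/t$.

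\subsection{Regular positions and targets}\label{sec:targets}
In this subsection and the next, we fix a block $v$ of scale $j\ge1$ and a child $u$ of $v$. We write $L=N_{j-1}$ for the length of $u$ and $P$ for the table of $v$.

The \emph{stem} of a position in $u$ is the first $a_{j-1}$ bits of its symbol, and its \emph{group} is the first $a_j$ bits. A position is \emph{fresh} if it is not patched at any of the scales $j-s,\ldots,j-1$. A patch of a smaller scale ends before bit $a_{j-1}$. So if $i$ is fresh, then $y_i^{j-1}$ agrees with the seed after bit $a_{j-1}$. Stems and freshness depend only on the tables of scale below $j$ and the first $a_{j-1}$ bits of the seeds.

Call a position of $u$ \emph{regular} if it is fresh, at most $100wK$ positions of $u$ have its stem, and no other position of $u$ has its group.

\begin{lemma}\label{lem:regular}
With probability at least $0.9$, at least $L/2$ positions of $u$ are regular.
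\end{lemma}
\begin{proof}
Fix a position $i$. Let $c_h$ be the expected number of other positions in its scale-$h$ block whose symbols share its first $a_h$ bits. Then $c_0\le N_02^{-a_0}=K$. For $h\ge1$, the positions in the scale-$(h-1)$ block of $i$ contribute at most $c_{h-1}$. For every other position, the first $a_h$ bits are uniform and independent of those of $i$. Hence $c_h\le c_{h-1}+K$, and so $c_{j-1}\le jK\le wK$.

Position $i$ fails to be fresh with probability at most $s\rho=10^{-5}$. It violates the condition on stems with probability at most $1/100$, by Markov's inequality. If it is fresh, the last $d$ bits of its group are uniform and independent of all stems and of the other positions' groups. So the probability that it is fresh and shares its group is at most $c_{j-1}2^{-d}\le w/K$. The three probabilities sum to less than $0.05$, and Markov's inequality gives the claim.
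\end{proof}

The next lemma says that a small set of groups, chosen in advance, is very unlikely to contain many of those used by $u$.

\begin{lemma}\label{lem:spread}
Let $G\subseteq\{0,1\}^{a_j}$ be fixed, with $|G|\le wL$. The probability that at least $L/4$ regular positions have their groups in $G$ is at most $2^{-L/8}$.
\end{lemma}
\begin{proof}
Call a stem \emph{heavy} if more than $1/64$ of its $K^2$ extensions lie in $G$. There are at most $64wL/K^2$ heavy stems, so at most $6400w^2L/K\le L/8$ regular positions have a heavy stem. Now condition on the tables and on the first $a_{j-1}$ bits of the seeds. The fresh positions whose stems are not heavy fall into $G$ independently, each with probability at most $1/64$. The probability that at least $L/8$ of them do so is at most $\binom{L}{L/8}64^{-L/8}\le(8e/64)^{L/8}\le2^{-L/8}$.
\end{proof}

A \emph{target} is a regular position that is patched at scale $j$. If its patch is $\pi$, its \emph{target bit} is bit $a_j+|\pi|+1$ of its seed. The queries of $v$ provide a guess for this bit. For a target with group $g$, the \emph{query guess} is the answer given to the query $\parity(g\pi1)$ of $v$, minus the number of symbols outside $u$ that precede this query and begin with $g\pi1$, modulo $2$.

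\begin{lemma}\label{lem:errors}
With probability at least $0.9$, at most $\rho L/5000$ query guesses are wrong.
\end{lemma}
\begin{proof}
Let $i$ be a target with group $g$, patch $\pi$, and target bit $x$. Then $y_i^j$ begins with $g\pi x$, a string of length at most $a_j+sd$. If $i$ is not patched at any of the scales $j+1,\ldots,j+s-1$, its symbol also begins with $g\pi x$. No other symbol of $u$ begins with $g$. The query guess is therefore $x$, provided that the query is answered correctly. So the expected number of wrong guesses is at most $\rho L(s\rho+10^{-5})=2\cdot10^{-5}\rho L$, and we apply Markov's inequality.
\end{proof}

We will show that guessing this well is expensive. The following lemma, proved in Section~\ref{sec:guess}, treats the case of a message written with no knowledge of where the targets are.

\begin{lemma}\label{lem:guess}
Let $X$ be a uniformly random $r\times\lambda$ bit matrix. Independently of $X$ and of the other rows, each row $i$ is \emph{marked} with probability $\rho\le1/2$, and if marked it receives a uniform offset $\ell_i\in\{0,\ldots,\lambda-1\}$. Let $\phi$ be a function of $X$ with at most $2^{r\lambda/50}$ values. A decoder sees $\phi(X)$, the set of marked rows, and the prefix $X_i[1..\ell_i]$ of each marked row. It guesses $X_i[\ell_i+1]$ for each marked row. If $E$ is the number of wrong guesses, then $\E[2^{-E}]\le2^{-\rho r/200}$.
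\end{lemma}

\subsection{The cost of one block}
Let $\In(u)$ be the set of cells that are probed both by the operations of $u$ and by earlier operations of $v$. Let $\Out(u)$ be the set of cells that are probed both by the operations of $u$ and by later operations of $v$. Set
\[
\gamma=10^{-10}\min\{1/\lambda,\ \lambda/w\},\qquad m=\lfloor\gamma L\rfloor,\qquad \Gamma=KN_j=K^3L .
\]
Since $\gamma\ge10^{-10}/w$ and $L\ge K\ge w^3$, we have $m\ge L/K$. Call $u$ \emph{cheap} if $|\In(u)|+|\Out(u)|\le m$ and the operations of $v$ make at most $\Gamma$ probes. We will show that $u$ is cheap with probability at most $1/2$.

\myparagraph{Splitting the randomness} The \emph{private randomness} of $u$ consists of the seeds of its positions and the tables of $u$ and its descendants. Let $Z$ consist of bits $a_j+1,\ldots,a_j+\lambda$ of the seeds of the regular positions, and let $\eta$ be the rest of the private randomness. Groups and regularity do not depend on seed bits after bit $a_j$. They are therefore determined by $\eta$, and $Z$ is uniform given $\eta$. Both $\eta$ and $Z$ are independent of $P$.

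Fix all randomness other than $\eta$, $Z$, and $P$, including the random string of the data structure. This leaves the distribution of $(\eta,Z,P)$ unchanged. The memory at the start of $v$ is now fixed, and the operations of $v$ outside $u$ are functions of $P$ alone. The operations of $u$ are functions of $\eta$ and the strings $y_i^j$ for $i$ in $u$.

\myparagraph{Simulating with snapshots} A \emph{snapshot} is a set of at most $m$ addresses together with a content for each. There are at most $2^{3wm}$ snapshots. Let $\mathcal A$ be the family of subsets of $\{1,\ldots,\Gamma\}$ of size at most $m$. Then
\[
|\mathcal A|\le(e\Gamma/m)^m\le(eK^4)^m\le2^{3dm}.
\]
For $A,A'\in\mathcal A$ and arbitrary snapshots $R$ and $O$, we define three objects. Indices that do not correspond to a probe are ignored.
\begin{itemize}
\item Run the operations of $v$ that precede $u$. The snapshot $R_A(P)$ holds the final contents of the cells touched by the probes whose indices are in $A$.
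\item Take the memory at the start of $v$, overwrite it with $R$, and run the operations of $u$. The snapshot $O_{R,A'}$ holds the final contents of the cells touched by the probes whose indices are in $A'$.
\item Take the memory at the start of $u$, overwrite it with $O$, and run the operations of $v$ that follow $u$. From the answers, compute a guess for each patched entry of $P$ by the rule for query guesses. Call this list of guesses $D_P(O)$. It depends only on $P$ and $O$.
\end{itemize}
Suppose that $u$ is cheap. For some $A$, the snapshot $R=R_A(P)$ holds exactly the cells of $\In(u)$. Every other cell that $u$ probes has been untouched since the start of $v$, so the second simulation follows the real execution. For some $A'$, the snapshot $O=O_{R,A'}$ then holds exactly the cells of $\Out(u)$. Every other cell that is probed later in $v$ is untouched by $u$, so the third simulation also follows the real execution. Thus $D_P(O)$ gives the real query guesses.

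\myparagraph{The value of a snapshot} For a list $x$ of guesses indexed by groups, let $\operatorname{err}(x)$ be the number of targets on which it is wrong. For fixed $R$ and $A'$, define
\[
\psi_{R,A'}(\eta,P)=\max_D\ \E_Z\big[2^{-\operatorname{err}(D(O_{R,A'}))}\big]
\]
if $\eta$ has at least $L/2$ regular positions, and $\psi_{R,A'}(\eta,P)=0$ otherwise. The maximum ranges over all maps $D$ from snapshots to lists of guesses. It includes $D_P$, which depends on the whole table. However, $\psi_{R,A'}(\eta,P)$ itself depends on $P$ only through the at most $L$ entries at the groups of $u$. Let $f_{R,A'}(P)=\E_\eta[\psi_{R,A'}(\eta,P)]$.

\begin{lemma}\label{lem:fixed}
Fix $R$, $A'$, a set $G$ of at most $wL$ groups, and the entries of $P$ on $G$. Then the expectation of $\psi_{R,A'}(\eta,P)$ over $\eta$ and the other entries of $P$ is at most $\theta=2^{1-\rho L/800}$.
\end{lemma}
\begin{proof}
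We have $\psi_{R,A'}\le1$, so the event in Lemma~\ref{lem:spread} contributes at most $2^{-L/8}$. Fix an $\eta$ outside this event that has at least $L/2$ regular positions. Call a regular position a \emph{row} if its group is not in $G$. There are $r\ge L/4$ rows, and their groups are distinct. For each $P$ choose a map $D$ that attains the maximum. Now fix the entries of $P$ at all groups other than those of the rows, and the bits of $Z$ that belong to other regular positions.

For a row $i$, let $X_i$ be bits $a_j+1,\ldots,a_j+\lambda$ of $y_i^j$. It consists of the patch, if there is one, followed by bits of $Z$. Mark the row if it is patched at scale $j$, and let its offset be the length of the patch. Whatever the marks and offsets are, the matrix $X$ is uniform. No other position of $u$ uses the table entry of a row, so the operations of $u$ are now a function of $X$, and so is $O_{R,A'}$. This snapshot takes at most $2^{3wm}\le2^{r\lambda/50}$ values. The chosen map $D$ is determined by the marks and the patches, and the patches are the prefixes $X_i[1..\ell_i]$. The target bit of a marked row is $X_i[\ell_i+1]$.

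This is the setting of Lemma~\ref{lem:guess}. Errors on targets other than the rows can only decrease $2^{-\operatorname{err}}$, so its expectation is at most $2^{-\rho r/200}\le2^{-\rho L/800}$. Averaging over what we fixed gives a total of at most $2^{-L/8}+2^{-\rho L/800}\le\theta$.
\end{proof}

The real snapshot $R$ depends on $P$. We now show that this gains little.

\begin{lemma}\label{lem:advice}
For every $A'$, we have $\E_P[\max_R f_{R,A'}(P)]\le2^{3m}\theta$.
\end{lemma}
\begin{proof}
Fix $R$ and let $\eta_1,\ldots,\eta_w$ be independent copies of $\eta$. Then
\[
\E_P\big[f_{R,A'}(P)^w\big]=\E\Big[\prod_{h=1}^{w}\psi_{R,A'}(\eta_h,P)\Big].
\]
Condition on $\eta_1,\ldots,\eta_{h-1}$ and on the entries of $P$ at their groups. This determines the first $h-1$ factors and fixes at most $wL$ entries. By Lemma~\ref{lem:fixed}, the conditional expectation of the $h$'th factor is at most $\theta$. Hence the product has expectation at most $\theta^w$. By Jensen's inequality,
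\[
\E_P\big[\max_R f_{R,A'}(P)\big]\le\Big(\sum_R\E_P\big[f_{R,A'}(P)^w\big]\Big)^{1/w}\le\big(2^{3wm}\theta^w\big)^{1/w}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cheap}
The block $u$ is cheap with probability at most $1/2$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the event that $u$ is cheap, at least $L/2$ positions are regular, and at most $\rho L/5000$ query guesses are wrong. On $\mathcal C$ there are $A,A'\in\mathcal A$ for which $D_P(O_{R_A(P),A'})$ has at most $\rho L/5000$ errors. For a given $P$, the snapshot $R_A(P)$ and the map $D_P$ are fixed. Markov's inequality, a union bound, and Lemma~\ref{lem:advice} therefore give
\[
\Pr[\mathcal C]\le2^{\rho L/5000}\sum_{A,A'}\E_P\big[f_{R_A(P),A'}(P)\big]
\le2^{\rho L/5000+6dm+3m+1-\rho L/800}.
\]
Here $6dm+3m\le9\cdot10^{-10}dL/\lambda=9\cdot10^{-5}\rho L$, so the exponent is at most $1-\rho L/2000$. Since $\rho L\ge10^{-5}w^2$ is large, $\Pr[\mathcal C]\le0.1$. This holds for every value of the randomness that we fixed, and hence unconditionally. By Lemmas~\ref{lem:regular} and~\ref{lem:errors}, $u$ is cheap with probability at most $0.3$.
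\end{proof}

\subsection{Summing over the scales}
Let $T$ be the expected total number of probes. Each cell of $\In(u)$ or $\Out(u)$ gives a pair of consecutive probes to that cell, one inside $u$ and one in its parent $v$ but outside $u$. Then $v$ is the smallest block whose operations contain both probes. So each such pair is counted at most twice, and
\[
\sum_u\E\big[\,|\In(u)|+|\Out(u)|\,\big]\le2T,
\]
where $u$ ranges over the blocks of scales $0,\ldots,k-1$.

We claim that $T\ge k\gamma n'/8$. This is clear if $T>Kn'/4$, so assume otherwise, and fix $j\ge1$. The expected number of scale-$j$ blocks that make more than $KN_j$ probes is at most $T/(KN_j)\le n'/(4N_j)$, which is a quarter of these blocks. Together with Lemma~\ref{lem:cheap}, this shows that in expectation at least a quarter of the $n'/N_{j-1}$ blocks $u$ of scale $j-1$ have $|\In(u)|+|\Out(u)|\ge m+1>\gamma N_{j-1}$. Each of the $k$ scales thus contributes at least $\gamma n'/4$ to the sum, and the claim follows.

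Finally, $k=\Omega(b/\log(wt))$ and $\gamma=\Omega(\min\{1/\sqrt w,\,b/w\})$. We have proved our main result.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ with the following property. Let $\sigma$ and $B$ be powers of two, and let $w\ge\log n$, $1\le t\le2^{\sqrt w}$, $(2wt)^C\le\sigma\le n$, and $B\le\sqrt\sigma$. There is a distribution on lists of operations, each appending $n$ symbols in batches of $B$ and asking at most $n/t$ parity queries, on which every randomized cell-probe data structure with $w$-bit cells and error $1/3$ makes at least
\[
c\cdot\frac{n\log\sigma}{\log(wt)}\cdot\min\Big\{\frac1{\sqrt w},\ \frac{\log\sigma}{w}\Big\}
\]
probes in expectation.
\end{theorem}

If the query time $t_q$ is polylogarithmic, we take $t=\lceil t_q\log n\rceil$. The queries then account for only $O(n/\log n)$ probes, and we obtain the following bound.

\begin{corollary}\label{cor:wt}
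Let $w=\Theta(\log n)$, and let $\sigma$ and $B$ be powers of two with $2^{\sqrt{\log n}}\le\sigma\le n$ and $B\le\sqrt\sigma$. An online structure with error $1/3$ and polylogarithmic time for parity queries has construction cost $\Omega(n\log\sigma/(\sqrt{\log n}\,\log\log n))$.
\end{corollary}

Some restriction on the batch size is necessary. With $B=n$ the problem is offline, and the cell-probe cost is just the cost of writing down the tree. It is also necessary that queries concern ranges of the alphabet. Access, and rank and select of a single symbol, can be supported in $O(\log n)$ time with $O(1)$ amortized work per symbol, by storing the sequence and a list of positions for each symbol.

\subsection{Variants}
In this subsection $w=\Theta(\log n)$. The structures may be randomized, but we assume that they always answer correctly.

\myparagraph{Generalized rank, multiary trees, and wavelet matrices} Two generalized rank queries answer a parity query, so Corollary~\ref{cor:wt} holds for every online structure that supports $\rank_{\le c}$ in polylogarithmic time. This includes balanced multiary wavelet trees~\cite{FMMN} with generalized rank on their nodes, and wavelet matrices~\cite{CNO}, whenever the operations on their nodes or levels take polylogarithmic time.

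\myparagraph{Prefix parity, ranking, and selection} Take $B=1$ and let $\sigma$ be the largest power of two that is at most $n$. With a prefix parity structure, we append a symbol $x$ by flipping bit $x$, and answer $\parity(q)$ by two prefix queries. With a ranking structure, we append $x$ at position $i\in\{0,\ldots,n-1\}$ by inserting the new key $xn+i$, and use two rank queries. If the structure instead \emph{selects} the key of a given rank, we find a rank by binary search. In each case a parity query takes $O(t_q\log n)$ probes. Theorem~\ref{thm:main} with $t=\lceil t_q\log^2n\rceil$ gives the following bound.

\begin{corollary}\label{cor:rank}
Let $w=\Theta(\log n)$. Consider prefix parity on $n$ bits, or ranking or selection in a set of at most $n$ integers below $n^2$ under insertions. If the amortized query time satisfies $1\le t_q\le2^{\sqrt{\log n}/2}$, then the amortized update time is
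\[
\Omega\!\left(\frac{\sqrt{\log n}}{\log(t_q\log n)}\right).
\]
\end{corollary}

\myparagraph{Text indexes} Take $\sigma=n$, and append a symbol $x$ to a text over $\{0,1,\#\}$ as the string $\#x$. The number of occurrences of the pattern $\#q$ is the number of symbols that begin with $q$. The text has length $N=n(1+\log n)$. Hence an online index that counts the occurrences of patterns of length $O(\log N)$ in polylogarithmic time needs $\Omega(N/(\sqrt{\log N}\log\log N))$ work, even if the text arrives a word at a time. For comparison, Kempa and Kociumaka~\cite{KK23} build such an index offline in $O(N/\sqrt{\log N})$ work.

\section{The Guessing Lemma}\label{sec:guess}
It remains to prove Lemma~\ref{lem:guess}. A single marked row is an instance of augmented indexing, the problem behind round elimination~\cite{MNSW}. The lemma is a direct product statement in the spirit of~\cite{JPY}. We need it for one specific distribution and with errors allowed, so we give a direct proof.

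The difficulty is that the prefixes of the other marked rows can help the decoder. To handle this we reveal all marked rows together with a random half of the unmarked ones, and compare the decoder with an optimal predictor. The unmarked rows play a part similar to the anchors of~\cite{BVY}.

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Declare each unmarked row \emph{shown} or \emph{hidden} by an independent fair coin. Let $I$ be the set of rows that are marked or shown, and let $h$ be the number of hidden rows.

Write $\E[2^{-E}]=2^{-\zeta}$ and suppose that $\zeta<\rho r/200$. In particular $\zeta<r/400$. Let $Q$ be the probability measure with density $2^{\zeta-E}$ with respect to the original one. Expectations without a subscript refer to the original measure. We have $\E_Q[2^E]=2^\zeta$, and the density is at most $2^\zeta$. Jensen's inequality therefore gives
\begin{equation}\label{eq:tilt}
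\E_Q[E]\le\zeta,\qquad\text{and}\qquad \E_Q[Y]\le\zeta\ \text{ whenever }\ \E[2^Y]\le1 .
\end{equation}

For each fixed set $J$ of rows, row $i\notin J$, and offset $\ell$, define a \emph{predictor} for $X_i[\ell+1]$. It receives $\phi(X)$, the rows in $J$, and $X_i[1..\ell]$. It outputs the value that is more likely given this information, when $X$ is uniform. On ties and on impossible inputs it outputs $0$. We always apply it to row $i$ with $J=I\setminus\{i\}$. Let $M_i$ be the number of bits of row $i$ that it predicts wrongly. Note that $M_i$ depends only on $X$ and $I\setminus\{i\}$. Put
\[
U=\sum_{i\notin I}M_i,\qquad V=\sum_{i\in I}M_i,
\]
and let $H$ be the number of marked rows $i$ in which the predictor gets $X_i[\ell_i+1]$ wrong.

\myparagraph{The predictor often errs on hidden rows} Rows are hidden independently with probability at least $1/4$, so $\E[2^{-h}]\le(7/8)^r\le2^{-0.19r}$. By~\eqref{eq:tilt}, $\E_Q[h]\ge0.19r-\zeta\ge0.18r$.

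Fix $I$, and run the predictor with a fixed value $o$ in place of $\phi(X)$. Each prediction in a hidden row then depends only on the rows in $I$ and on the earlier bits of its own row. Its errors on the hidden rows are therefore $\lambda h$ independent fair coins. If $U_o$ is their number, then $\E[2^{-U_o}\mid I]=(3/4)^{\lambda h}$. Since $2^{-U}\le\sum_o2^{-U_o}$,
\[
\E[2^{-U}\mid I]\le2^{r\lambda/50}(3/4)^{\lambda h}\le2^{r\lambda/50-0.41\lambda h}.
\]
Applying~\eqref{eq:tilt} to $Y=0.41\lambda h-r\lambda/50-U$ gives
\[
\E_Q[U]\ge0.41\cdot0.18\,r\lambda-r\lambda/50-\zeta\ge r\lambda/20 .
\]

\myparagraph{It errs equally often on shown rows} The density of $Q$ does not depend on the coins that separate shown rows from hidden ones. So under $Q$, an unmarked row is still shown or hidden by a fair coin that is independent of everything else, including its own $M_i$. The sum of $M_i$ over the shown rows thus has the same expectation as $U$, and
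\[
\E_Q[V]\ge r\lambda/20 .
\]

\myparagraph{It often errs at the offsets of marked rows} Under the original measure, condition on $X$ and $I$. This fixes the bits on which the predictor errs. The rows of $I$ are now marked independently with probability $2\rho/(1+\rho)\ge\rho$, and their offsets are uniform. Hence
\[
\E[2^{-H}\mid X,I]\le\prod_{i\in I}\Big(1-\frac{\rho M_i}{2\lambda}\Big)\le2^{-\rho V/(2\lambda)} .
\]
Applying~\eqref{eq:tilt} to $Y=\rho V/(2\lambda)-H$ gives
\begin{equation}\label{eq:H}
\E_Q[H]\ge\rho r/40-\zeta .
\end{equation}

\myparagraph{The decoder errs at least half as often} Fix a row $i$. Condition on which rows are marked, shown, and hidden, with $i$ marked, and on all offsets. Condition further on $\phi(X)$, the rows in $I\setminus\{i\}$, and $X_i[1..\ell_i]$. This determines all of the decoder's guesses, and whether each guess other than the one for row $i$ is correct. The conditional density of $Q$ is therefore proportional to $1$ if the guess for row $i$ is right, and to $1/2$ if it is wrong.

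Under the original measure, $X$ is independent of the marks, offsets, and coins. So the predictor gets $X_i[\ell_i+1]$ wrong with conditional probability $p\le1/2$. If the decoder agrees with the predictor, they err together. If it disagrees, then under $Q$ the predictor and the decoder err with probabilities proportional to $p$ and $(1-p)/2\ge p/2$, respectively. In both cases the predictor errs at most twice as often as the decoder. Summing over the rows gives $\E_Q[H]\le2\,\E_Q[E]\le2\zeta$.

Together with~\eqref{eq:H}, this yields $\zeta\ge\rho r/120$, contradicting our assumption.
\end{proof}

\section{Conclusion}
We have shown that for online construction with polylogarithmic query time and $\sigma\ge2^{\sqrt{\log n}}$, the work of the packing algorithms for wavelet trees is optimal up to a factor of $O(\log\log n)$. For polylogarithmic query time, the update time of dynamic ranking cannot have an exponent below $1/2$. One open problem is to close the remaining factor of $\sqrt{\log\log n}$ in the cell-probe model. Another is to find the right trade-off for query times above $2^{\sqrt{\log n}}$, where our bound says nothing. Whether offline construction needs $n\log^{1/2-o(1)}n$ work for $\sigma=n$ also remains open. That question cannot be settled by counting probes alone.

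\begin{thebibliography}{99}\small
\bibitem{ACDW} Akshima, D.~Cash, A.~Drucker, and H.~Wee. Time-space tradeoffs and short collisions in Merkle--Damg\aa rd hash functions. In \emph{CRYPTO}, 2020.
\bibitem{BGKS} M.~Babenko, P.~Gawrychowski, T.~Kociumaka, and T.~Starikovskaya. Wavelet trees meet suffix trees. In \emph{SODA}, 2015.
\bibitem{BVY} M.~Bavarian, T.~Vidick, and H.~Yuen. Hardness amplification for entangled games via anchoring. In \emph{STOC}, 2017.
\bibitem{CP} T.~M. Chan and M.~P\u{a}tra\c{s}cu. Counting inversions, offline orthogonal range counting, and related problems. In \emph{SODA}, 2010.
\bibitem{CNO} F.~Claude, G.~Navarro, and A.~Ord\'o\~nez. The wavelet matrix: An efficient wavelet tree for large alphabets. \emph{Inf. Syst.}, 47, 2015.
\bibitem{FS17} P.~G.~S. da~Fonseca and I.~B.~F. da~Silva. Online construction of wavelet trees. In \emph{SEA}, 2017.
\bibitem{FMMN} P.~Ferragina, G.~Manzini, V.~M\"akinen, and G.~Navarro. Compressed representations of sequences and full-text indexes. \emph{ACM Trans. Algorithms}, 3(2), 2007.
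\bibitem{FS} M.~L. Fredman and M.~E. Saks. The cell probe complexity of dynamic data structures. In \emph{STOC}, 1989.
\bibitem{GGV} R.~Grossi, A.~Gupta, and J.~S. Vitter. High-order entropy-compressed text indexes. In \emph{SODA}, 2003.
\bibitem{GO} R.~Grossi and G.~Ottaviano. The wavelet trie: Maintaining an indexed sequence of strings in compressed space. In \emph{PODS}, 2012.
\bibitem{IP} J.~Iacono and M.~P\u{a}tra\c{s}cu. Using hashing to solve the dictionary problem (in external memory). In \emph{SODA}, 2012.
\bibitem{IK} R.~Impagliazzo and V.~Kabanets. Constructive proofs of concentration bounds. In \emph{RANDOM}, 2010.
\bibitem{JPY} R.~Jain, A.~Pereszl\'enyi, and P.~Yao. A direct product theorem for the two-party bounded-round public-coin communication complexity. In \emph{FOCS}, 2012.
\bibitem{KK23} D.~Kempa and T.~Kociumaka. Breaking the $O(n)$-barrier in the construction of compressed suffix arrays and suffix trees. In \emph{SODA}, 2023.
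\bibitem{KK25} D.~Kempa and T.~Kociumaka. On the hardness hierarchy for the $O(n\sqrt{\log n})$ complexity in the word RAM. In \emph{STOC}, 2025. arXiv:2503.21049.
\bibitem{LLL} B.~Li, Z.~Li, and S.~Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1), 1998.
\bibitem{MNV} J.~I. Munro, Y.~Nekrich, and J.~S. Vitter. Fast construction of wavelet trees. \emph{Theor. Comput. Sci.}, 638, 2016.
\bibitem{Nav} G.~Navarro. Wavelet trees for all. \emph{J. Discrete Algorithms}, 25, 2014.
\bibitem{PTW} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.
\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM J. Comput.}, 35(4), 2006.
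\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. Don't rush into a union: Take time to find your roots. In \emph{STOC}, 2011.
\bibitem{Shun} J.~Shun. Improved parallel construction of wavelet trees and rank/select structures. arXiv:1610.03524, 2016.
\bibitem{Yao} A.~C. Yao. Should tables be sorted? \emph{J. ACM}, 28(3), 1981.
\bibitem{ZLL} X.~Zhang, B.~Li, and Z.~Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.
\end{thebibliography}

\end{document}
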